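\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks,bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\IEEEproofindentspace}{0pt}

\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Certifying Survival-Time Risk from Finite Traces: Rare Resets and Retry Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a polynomial, how long a packet-loss trace must be to certify that the survival-time risk of a transmission policy is at most $\eps$. The channel is an unknown hidden Markov channel, possibly of infinite Markov order. It has at most $s$ states, a known bound on its mixing time, and a known lower bound on its stationary probabilities and per-state loss and success probabilities. We show that a model fitted to blocks of $2s-1$ slots, once perturbed by rare resets of its state, bounds the probability of every event up to an explicit factor. For every such channel and every acknowledgment-based policy with risk at most $\eps/4$ over $T$ slots, the required trace length then lies between $\Xi/16-T$ and $O(\Xi^{4s-2})$, where $1/\Xi$ is the reset rate that the policy tolerates. For small $\eps$, periodic attempts with survival time $D$ need only $O(D^{4s-2})$ slots. In contrast, for every $\kappa>0$, one change of retry spacing can require order $\eps^{-1+\kappa}$ slots on a three-state channel. Under a per-update budget, a retry pattern with near-optimal risk exponent can nevertheless be found and certified from a trace whose length is independent of $D$.
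\end{abstract}

\begin{IEEEkeywords}
Survival time, hidden Markov channels, rare events, risk certification, sample complexity, retry scheduling.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{wireless} control loop fails when it receives no update for longer than its survival time~\cite{3gpp}. The tolerated probability $\eps$ of this event is usually far too small to be checked by counting failures in a measured trace. One therefore fits a burst-loss model, such as those of Gilbert~\cite{gilbert} and Elliott~\cite{elliott}, and computes the risk from the fit. This extrapolates from short and frequent loss patterns to long ones that the trace never contains, and a reliability claim is only as good as that extrapolation.

Zheng \emph{et al.}~\cite{zheng} showed that channels with identical low-order statistics can differ in risk by orders of magnitude, and that the missing statistic changes with the schedule. Their analysis takes the statistics as exact and the channel as one order above the fit, and it leaves open channels of unknown order observed through limited traces. Training for ultra-reliable links was studied for independent fading samples in~\cite{urllc}, and relative-error learning of finite-order binary sources in~\cite{skorski}. For hidden Markov models with $s$ states, exact block probabilities of length $2s-1$ determine the law~\cite{paz}. Quantitative versions are available under rank conditions~\cite{hkz}, for two states~\cite{agn}, and for unifilar models with separated states and nonzero transition probabilities bounded below~\cite{wiec}. These results do not answer the question that a link designer faces: \emph{how long must a trace be to certify a given policy on a given channel, and how does the answer depend on the schedule?}

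We answer it, up to a polynomial, for mixing finite-state channels without rare states or rare outcomes. No rank or separation condition is imposed, and individual transitions may be zero or arbitrarily small. Our starting point is that a trace of $N$ slots cannot exclude that the channel occasionally, about once in $2N$ slots, redraws its state from the stationary law. We prove that such \emph{resets}, at a polynomially larger rate, also cover every other modeling error that the trace leaves open. A policy is therefore hard to certify exactly when its risk is sensitive to resets.

We make four contributions for this class of channels.
(i) We prove that a fitted model with resets dominates the true probability of every outcome sequence, which gives one risk certificate valid for all policies at once.
(ii) We bound the required trace length above and below by powers of one quantity, for every channel and every policy that meets the target with a factor of four to spare.
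(iii) We show that periodic retries are certifiable in time polynomial in the survival time, while one change of spacing, or even spacing at an irrational rate, can make the trace superpolynomially long.
(iv) We show that under a per-update budget, a trace of constant length suffices to find and certify a retry pattern with near-optimal risk exponent.

\section{System Model and Problem Statement}

\subsection{Channel Class}

Let $\gamma_t=1$ if a packet sent in slot $t$ would be delivered, and $\gamma_t=0$ otherwise. A channel $\cM$ has a hidden state $X_t$ and two matrices
\[
A_a(i,j)=\Pr(\gamma_t=a,\,X_{t+1}=j\mid X_t=i),\quad a\in\{0,1\}.
\]
The state has transition matrix $P=A_0+A_1$ and starts from its stationary law $\mu$, a row vector. A binary word $w$ has probability $p(w)=\mu A_w\one$, where $A_w=A_{w_1}\cdots A_{w_{|w|}}$.

For integers $s,m\ge1$ and $\eta\in(0,\frac12]$, the class $\cH=\cH(s,\eta,m)$ consists of the channels with at most $s$ states that satisfy, entrywise,
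\begin{equation}
\mu\ge\eta,\qquad A_0\one,\,A_1\one\ge\eta,\qquad P^m\ge\tfrac12\one\mu .
\label{eq:class}
\end{equation}
The first condition excludes states too rare to appear in a trace, the second is the analogue of $\eta$-positivity in~\cite{zheng}, and the third bounds the mixing time. The class is compact. For suitable parameters, it contains any given compatible class of~\cite{zheng}, or any given irreducible aperiodic channel in which both outcomes are possible from every state. Throughout, $c$ and $C$ denote positive constants that depend only on $(s,\eta,m)$.

If an event $E$ depends only on slots before those of an event $E'$, then \eqref{eq:class} gives
\begin{equation}
\Pr(E\cap E')\le\Pr(E)\Pr(E')/\eta,
\label{eq:sub}
\end{equation}
because every state distribution is at most $\mu/\eta$. If at least $m$ slots lie between the two events, it also gives
\begin{equation}
\Pr(E\cap E')\ge\Pr(E)\Pr(E')/2.
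\label{eq:super}
\end{equation}

\subsection{Risk and Certification}

We use the risk model of~\cite{zheng}. The age starts at zero, returns to zero after a successful attempt, and otherwise grows by one per slot. A mission of $T$ slots fails if the age reaches the survival-time threshold $D\le T$. A policy $\pi$ decides when to attempt from the acknowledgments of its earlier attempts. It may be randomized and may obey any budget, and we regard $T$ and $D$ as part of $\pi$. Its risk is
\begin{equation}
R_\cM(\pi)=\sum_{w\in\{0,1\}^T}p(w)\,\psi_\pi(w),
\end{equation}
where $\psi_\pi(w)\in[0,1]$, the failure probability given the outcomes $w$, does not depend on the channel.

Before the mission, and independently of it, we record a trace $\gamma_1,\dots,\gamma_N$. A test on this trace is \emph{sound} for $(\pi,\eps)$ if it accepts with probability at most $0.1$ on every channel in $\cH$ whose risk exceeds $\eps$. The \emph{certification length} $N^*=N^*_\cM(\pi,\eps)$ is the least $N$ for which some sound test accepts with probability at least $0.9$ on $\cM$. Our lower bounds thus cover tests tailored to $\cM$. The tests in our upper bounds use only $\cH$, $\pi$, and $\eps$.

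\begin{lemma}[Sliding averages]\label{lem:var}
Let $h$ be a $[0,1]$-valued function of $\ell$ consecutive outcomes, with mean $\bar h$. For $\cM\in\cH$ and $N\ge2\ell$, its average over all windows of the trace has variance at most $(4\ell+8m)\bar h/N$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:class}, the state after $t$ steps is within $2^{-\lfloor t/m\rfloor}$ of $\mu$ in total variation. The covariance at lag $t$ is therefore at most $\bar h$ for $0\le t<\ell$ and at most $\bar h\,2^{-\lfloor(t-\ell)/m\rfloor}$ for $t\ge\ell$. These bounds sum to at most $(2\ell+4m)\bar h$ over all integer lags, and there are at least $N/2$ windows.
\end{IEEEproof}

Counting failures means comparing the sliding average of $\psi_\pi$ with $\eps/2$. By Chebyshev's inequality, this gives the baseline
\begin{equation}
N^*\le CT/\eps\qquad\text{if }R_\cM(\pi)\le\eps/4,\ \eps\le1.
\label{eq:count}
\end{equation}

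\subsection{Resets}

For $\xi\ge0$, the \emph{reset channel} $\cM^\xi$ has the matrices $A_a(I+\xi\one\mu)/(1+\xi)$. After each slot, it redraws its state from $\mu$ with probability $\xi/(1+\xi)$. This preserves $\mu$ and $A_a\one$, and it replaces $P^m$ by a convex combination of $P^m$ and $\one\mu$. Hence $\cM^\xi\in\cH$ whenever $\cM\in\cH$.

For a function $f$ on nonempty words, let $f^{*k}(w)$ be the sum of $f(v_1)\cdots f(v_k)$ over all ways to cut $w=v_1\cdots v_k$ into $k$ nonempty pieces. Expanding the matrix product shows that $w$ has probability $Z_\xi(w)/(1+\xi)^{|w|-1}$ under $\cM^\xi$, where
\begin{equation}
Z_\xi=\sum_{k\ge1}\xi^{k-1}p^{*k}.
\end{equation}
We define the \emph{reset risk}
\begin{align}
U_\cM(\pi,\xi)&=\sum_{w\in\{0,1\}^T}Z_\xi(w)\psi_\pi(w)\notag\\
&=(1+\xi)^{T-1}R_{\cM^\xi}(\pi).
\label{eq:U}
\end{align}
It is a polynomial in $\xi$ with nonnegative coefficients and constant term $R_\cM(\pi)$. For $\eps>R_\cM(\pi)$, the \emph{reset length} is
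\begin{equation}
\Xi=\Xi_\cM(\pi,\eps)=\min\{x\ge1:U_\cM(\pi,1/x)\le\eps\}.
\end{equation}
Unlike $N^*$, it involves neither tests nor a search over $\cH$. It is obtained by evaluating the risk on a one-parameter family of channels.

\section{Arbitrary Policies: Rare Resets Decide}

\subsection{From Short Blocks to Rare Events}

Two channels with nearly equal block probabilities can assign exponentially different probabilities to a long word. The following theorem shows that resets account for the whole difference, apart from a small relative error.

\begin{theorem}[Reset domination]\label{thm:dom}
Let $\cM,\cM'\in\cH$ have laws $p,p'$, let $0<\xi\le\delta\le1$, and put $c_0=2^{-12}\eta^7$. If
\[
\Delta:=\max_{|x|\le2s-1}|p(x)-p'(x)|\le\delta\,(c_0\xi)^{2s-1},
\]
then every nonempty word $w$ satisfies
\begin{equation}
|p'(w)-p(w)|\le\delta p(w)+\bigl(Z_\xi(w)-p(w)\bigr).
\label{eq:dom}
\end{equation}
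In particular, $p'\le(1+\delta)Z_\xi$.
\end{theorem}

\begin{IEEEproof}
Put $q=\max\{p,p'\}$, $z=\eta^2\xi/512$, and $\zeta=\eta^2z$. With $G_a=A_a\oplus A_a'$ and $\alpha=(\mu,-\mu')$, we have $p(w)-p'(w)=\alpha G_w\one$ in dimension at most $2s$. We use Euclidean and spectral norms. Each channel has at most $1/\eta$ states, and the entries of $A_w$ sum to at most $p(w)/\eta$. Hence, also for the empty word,
\[
\|\alpha\|\le\sqrt2,\qquad\|\one\|\le1/\eta,\qquad\|G_w\|\le q(w)/\eta.
\]

\emph{Step 1: An almost invariant subspace.} For a subspace $V$ with orthogonal projection $\Pi$, let $\Delta(V)$ be the maximum of $|\alpha G_xv|$ over unit vectors $v\in V$ and words with $|x|\le2s-\dim V$. Start from $V=\operatorname{span}\{\one\}$, for which $\Delta(V)\le\Delta$. As long as some unit $v\in V$ and some letter $a$ give a residual $r=(I-\Pi)G_av$ with $\|r\|>\zeta$, adjoin $r$ to $V$. For $|x|\le2s-\dim V-1$,
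\[
|\alpha G_xr|\le|\alpha G_{xa}v|+|\alpha G_x\Pi G_av|\le(1+\tfrac1\eta)\Delta(V).
\]
Since $r\perp V$, each step multiplies $\Delta(V)$ by at most $1+(1+1/\eta)/\zeta\le2/(\eta\zeta)$. The process stops after at most $2s-1$ steps. Then $E_a=(I-\Pi)G_a\Pi$ has norm at most $\zeta$ for both letters, and
\[
\|\alpha\Pi\|\le\Delta\,\bigl(2/(\eta\zeta)\bigr)^{2s-1}\le\delta\eta^2/4.
\]

\emph{Step 2: Each error cuts the word.} The matrices $Y_a=G_a-E_a$ map $V$ into itself, so $(I-\Pi)Y_w\one=0$ and
\[
\alpha G_w\one=\alpha\Pi G_w\one+\alpha(I-\Pi)(G_w-Y_w)\one.
\]
Therefore
\begin{equation}
|p(w)-p'(w)|\le\tfrac\delta4q(w)+\tfrac{\sqrt2}\eta\|G_w-Y_w\|.
\label{eq:step2}
\end{equation}
Expand $Y_w-G_w$ over the nonempty sets of marked positions at which the factor $-E_a$ is chosen. A term with $k$ marks has norm at most $\zeta^k\eta^{-k-1}\prod_{i=0}^kq(v_i)$, where the $v_i$ are the unmarked stretches, possibly empty. Append each marked letter to the stretch before it, using $q(v)\le q(va)/\eta$. The term is then at most $z^k/\eta$ times the product of $q$ over the pieces obtained by cutting $w$ after each mark. A mark on the last letter creates no cut. With $W=\sum_{k\ge2}z^{k-1}q^{*k}$, summing gives
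\[
\|G_w-Y_w\|\le\bigl(zq(w)+(1+z)W(w)\bigr)/\eta.
\]
Thus \eqref{eq:step2} yields $|p-p'|\le\delta q/2+2W/\eta^2$. Since $q\le p+|p-p'|$ and $\delta\le1$, we obtain, with $b=4/\eta^2$,
\begin{equation}
|p-p'|\le\delta p+bW,\qquad q\le2p+bW.
\label{eq:boot}
\end{equation}

\emph{Step 3: Eliminating the second channel.} Let $\Phi(x)=\sum_{k\ge1}\phi_kx^k$ be the formal power series that solves
\begin{equation}
\Phi=2x+bz\Phi^2/(1-z\Phi).
\label{eq:major}
\end{equation}
Its coefficients are nonnegative, and $\phi_1=2$. The function $\bar q=\sum_k\phi_kp^{*k}$ satisfies $\bar q=2p+b\sum_{k\ge2}z^{k-1}\bar q^{*k}$. Since $W(w)$ involves $q$ only on words shorter than $w$, induction on $|w|$ and \eqref{eq:boot} give $q\le\bar q$, and hence
\[
bW\le\bar q-2p=\sum_{k\ge2}\phi_kp^{*k}.
\]
Let $y_0=1/(4bz)$ and $x_0=y_0/4$. The increasing map $y\mapsto2x_0+bzy^2/(1-zy)$ sends $[0,y_0]$ into itself. Iterating \eqref{eq:major} from the zero series converges coefficientwise and monotonically to $\Phi$, so $\Phi(x_0)\le y_0$. For $k\ge2$, it follows that
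\[
\phi_k\le y_0/x_0^k=4(\xi/8)^{k-1}\le\xi^{k-1}.
\]
Hence $bW\le Z_\xi-p$, and \eqref{eq:boot} gives \eqref{eq:dom}.
\end{IEEEproof}

Step 1 is the span argument of~\cite{paz} run with a tolerance, a device also used for stable minimization of weighted automata~\cite{kw}. Steps 2 and 3 keep the probability of every piece of the word in the error bound. This is why the bound remains informative for exponentially rare events.

\subsection{A Universal Certificate and Its Converse}

Given a trace, let $\hat\cM\in\cH$ minimize the largest deviation from the empirical frequencies of the words of length at most $2s-1$. Put
\[
\Delta_N=\sqrt{640\,s(s+m)/N},\qquad\xi_N=(3\Delta_N)^{1/(2s-1)}/c_0,
\]
so that $\xi_N$ has order $N^{-1/(4s-2)}$. The certificate is the reset risk of the fit,
\begin{equation}
\hat U(\pi)=\tfrac43\,U_{\hat\cM}(\pi,\xi_N).
\end{equation}

\begin{theorem}[Certification length]\label{thm:main}
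Let $\cM\in\cH$.

\textup{(i)} If $\xi_N\le\frac13$, then with probability at least $0.9$, simultaneously for all $T$, $D$, and $\pi$,
\begin{equation}
R_\cM(\pi)\le\hat U(\pi)\le2\,U_\cM(\pi,3\xi_N).
\end{equation}

\textup{(ii)} For every $\pi$ and $\eps$ with $R_\cM(\pi)\le\eps/4$,
\begin{equation}
\Xi/16\le\max\{N^*,T\},\qquad N^*\le C\,\Xi^{4s-2}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
(i) The assumption implies $N\ge4s$. By Lemma~\ref{lem:var}, the variances of the empirical frequencies sum to at most $16s(s+m)/N$. With probability at least $0.9$, all their errors are thus at most $\Delta_N/2$, and then the block probabilities of $\cM$ and $\hat\cM$ differ by at most $\Delta_N$. Apply Theorem~\ref{thm:dom} in both directions with $\delta=\frac13$ and $\xi=\xi_N$. With hats referring to $\hat\cM$, this gives $p\le\frac43\hat Z_\xi$ and $\hat p\le\frac43Z_\xi$. The second inequality implies
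\[
\hat Z_\xi\le\tfrac43\sum_{k\ge1}\bigl(\tfrac43\xi\bigr)^{k-1}Z_\xi^{*k}=\tfrac43Z_{7\xi/3},
\]
because in the expanded sum each cut carries either the weight $\xi$ or the weight $\frac43\xi$. Thus $p\le\frac43\hat Z_\xi\le2Z_{3\xi}$ on all words. Summing against $\psi_\pi$ proves (i).

(ii) Write $R=R_\cM(\pi)$ and $U(\xi)=U_\cM(\pi,\xi)$. By convexity, $U(\xi/8)\le R+U(\xi)/8$, so
\begin{equation}
U(\xi)\le2\eps\quad\Longrightarrow\quad U(\xi/8)\le\eps/2.
\label{eq:convex}
\end{equation}
Take the least $N$ with $3\xi_N\le1/(8\Xi)$, which is at most $C\,\Xi^{4s-2}$, and accept if $\hat U(\pi)\le\eps$. This test is sound by (i). By (i) and \eqref{eq:convex}, it accepts on $\cM$ with probability at least $0.9$.

For the converse, let $N'=\max\{N^*,T\}$ and $\xi=1/(2N')$. Traces of length $N^*$ from $\cM$ and $\cM^\xi$ can be coupled to agree unless a reset occurs, which has probability at most $\frac12$. A sound test that attains $N^*$ therefore accepts on $\cM^\xi\in\cH$ with probability at least $0.4$, which forces $R_{\cM^\xi}(\pi)\le\eps$. By \eqref{eq:U}, $U(\xi)\le e^{1/2}\eps\le2\eps$, and \eqref{eq:convex} gives $\Xi\le16N'$.
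\end{IEEEproof}

Because (i) holds for all policies at once, the policy may be designed from the same trace that certifies it. The next section shows that neither exponent in \eqref{eq:main} can be improved in general.

\section{Retry Policies: Spacing Sets the Cost}

A \emph{retry pattern} is a set $\cS\subseteq\{1,\dots,D\}$. The retry policy $\pi_\cS$ attempts whenever the time since the last successful attempt, or since the mission start, lies in $\cS$. Table~\ref{tab:sum} collects the results of this section.

\begin{table}[t]
\centering
\caption{Certification lengths of retry policies with risk at most $\eps/4$}
\label{tab:sum}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lll@{}}
\toprule
Retry pattern & Channel in $\cH$ & $N^*$\\
\midrule
Arbitrary & every monotone one & polynomial in $T$\\
Periodic ($\eps\le\eta/2$) & every & $O(D^{4s-2})$\\
Periodic parts with pauses & every & polynomial in $T$\\
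Even, spacing $3-1/\sqrt2$ & a 12-state example & $\ge\exp(cD^{0.54})$\\
Every 2nd slot, then dense & a 3-state example & $\ge c\,\eps^{-1+\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Anticorrelation Between Retries}

Let $F(\cS)$ be the probability that all slots in $\cS$ are lost. The \emph{anticorrelation} $\chi=\chi_\cM(\cS)$ is the least number $\chi\ge1$ such that
\begin{equation}
F(\cS_0)F(\cS_1)\cdots F(\cS_k)\le\chi^kF(\cS)
\end{equation}
for every split of $\cS$ into consecutive groups $\cS_0,\dots,\cS_k$. It is large when losing some of the retries makes it unlikely that the others are lost as well.

\begin{proposition}[Anticorrelation criterion]\label{prop:chi}
Let $\cM\in\cH$ and $R=R_\cM(\pi_\cS)$. Then $F(\cS)\le R\le TF(\cS)$. For $\eps\ge4R$, we have $N^*\le C(\chi T^2)^{4s-2}$, and for $\eps=4R$, we have $\max\{N^*,T\}\ge\chi/(64T)$.
\end{proposition}

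\begin{IEEEproof}
For $J\subseteq\{1,\dots,T-1\}$, let $R_J$ be the risk when the state is redrawn from $\mu$ after each slot in $J$. Then $R_\emptyset=R$ and $U(\xi)=\sum_J\xi^{|J|}R_J$. Losing all of $\cS$ causes a failure, and a failure requires losing all of one of at most $T$ translates of $\cS$. Hence $R\ge F(\cS)$ and $R_J\le T\chi^{|J|}F(\cS)$. At $\xi=1/(2\chi T^2)$, this gives
\[
U(\xi)-R\le T\bigl((1+\xi\chi)^T-1\bigr)R\le R,
\]
so $\Xi\le2\chi T^2$. If $\chi>1$, an extremal split with $k\ge1$ cuts gives $U(\xi)\ge(\xi\chi)^kF(\cS)$, which exceeds $4R$ when $\xi\chi>4T$. So $\Xi\ge\chi/(4T)$ for $\eps=4R$, and this is trivial if $\chi=1$. Theorem~\ref{thm:main} completes the proof.
\end{IEEEproof}

Call a channel \emph{monotone} if $A_0(i,j)=P(i,j)e_j$, where the states are ordered so that the loss probabilities $e_j$ are nonincreasing and the rows of $P$ are stochastically nondecreasing. Gilbert--Elliott channels with positively correlated states are examples. The quantile coupling writes the outcomes of such a channel as nondecreasing functions of independent uniform variables. By Harris' inequality~\cite{harris}, decreasing events in these variables are positively correlated, so $\chi=1$ for every pattern. On a monotone channel, every retry policy with risk at most $\eps/4$ is thus certified by a trace polynomial in $T$. The test does not assume monotonicity and remains sound on all of $\cH$.

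\subsection{Periodic Attempts}

For attempts every $g$ slots, let $Q=P^{g-1}A_0$ and let $a_j=\mu Q^j\one$ be the probability that $j$ successive attempts fail. If $\sigma$ is the spectral radius of $Q$, then \eqref{eq:class} gives
\begin{equation}
\eta\le\sigma\le1,\qquad a_j\ge\eta\sigma^j,\qquad a_j-a_{j+1}\ge\eta a_j.
\label{eq:runs}
\end{equation}

\begin{lemma}[Extrapolating a recurrence]\label{lem:rec}
Let $(d_j)_{j\ge0}$ satisfy a linear recurrence of order $2s$ whose characteristic roots have modulus at most $\sigma\in[\eta,1]$. Then, for $k\ge1$,
\[
|d_k|\le2(2k/\eta)^{2s-1}\sigma^k\max_{j<2s}|d_j|.
\]
\end{lemma}

\begin{IEEEproof}
Let $\lambda_i$ be the roots. By Newton interpolation, $x^k\equiv\sum_{r<2s}\beta_r\prod_{i=1}^r(x-\lambda_i)$ modulo the characteristic polynomial. The divided difference $\beta_r$ is a sum of $\binom kr$ monomials of degree $k-r$ in the roots, so $|\beta_r|\le(k/\eta)^r\sigma^k$. The absolute values of the coefficients of the $r$th product sum to at most $2^r$. Replace each $x^j$ by $d_j$ and sum over $r$.
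\end{IEEEproof}

\begin{theorem}[Periodic attempts]\label{thm:per}
\textup{(i)} Let $\pi$ attempt every $g\le D$ slots and let $\eps\le\eta/2$. Every $\cM\in\cH$ with $R_\cM(\pi)\le\eps/4$ has $N^*\le CD^{4s-2}$, for any $T$.

\textup{(ii)} Let $\eta\le4^{-s}$, $m\ge3$, $g=1$, and $T=D$. For all large $D$, there is $\cM\in\cH$ such that, at $\eps=4R_\cM(\pi)$, we have $\log(1/\eps)=\Theta(D)$, $\Xi\le D/\eta$, and $N^*\ge cD^{4s-2}$.
\end{theorem}

\begin{IEEEproof}
(i) Let $k=\lfloor D/g\rfloor$ and $n=\lfloor(T-D)/g\rfloor$, and continue the attempts after a failure. On any stationary channel, the number of slots in which the age equals $D$ has mean $\Lambda=a_k+n(a_k-a_{k+1})$~\cite[Prop.~1]{zheng}. The events that the age equals $D$ in two different slots are either incompatible or depend on disjoint windows. By \eqref{eq:sub}, the second moment is at most $\Lambda+\Lambda^2/\eta$, so
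\[
\Lambda/(1+\Lambda/\eta)\le R\le\Lambda .
\]
Thus $R\le\eps/4$ implies $\Lambda\le2\eps/7$, and $R>\eps$ implies $\Lambda>\eps$.

Fit $\tilde\cM\in\cH$ to the empirical values of $a_1,\dots,a_{2s-1}$. By Lemma~\ref{lem:var}, $|\tilde a_j-a_j|\le C\sqrt{g/N}$ for all $j<2s$ with probability at least $0.9$. By the Cayley--Hamilton theorem, Lemma~\ref{lem:rec} applies to $\tilde a_j-a_j$ with the larger of the two spectral radii. With \eqref{eq:runs}, it gives
\[
|\tilde a_j-a_j|\le Ck^{2s-1}\sqrt{g/N}\,\max\{a_j,\tilde a_j\}
\]
for $j=k,k+1$. If $N$ is a large multiple of $gk^{4s-2}\le D^{4s-2}$, the last inequality in \eqref{eq:runs} then yields $\frac23\le\tilde\Lambda/\Lambda\le\frac32$. The test accepts if $\tilde\Lambda\le\eps/2$.

(ii) For $0\le j\le2s-1$, put $\rho_j=e^{jh}/2$ and $\mu_j=4^{1-s}\binom{2s-1}j$. Let $\cM^-$ have the even indices as states and $\cM^+$ the odd ones, with $A_0=\operatorname{diag}(\rho_j)$ and
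\[
A_1(i,j)=\frac{(1-\rho_i)(1-\rho_j)\mu_j}{\sum_l(1-\rho_l)\mu_l}.
\]
In each channel $\mu$ is stationary, so $a_k^\pm=\sum_j\mu_j\rho_j^k$. By the binomial theorem,
\[
\frac{a_k^+-a_k^-}{a_k^++a_k^-}=t_k:=\tanh^{2s-1}(kh/2).
\]
Choose $h=\Theta(1/D)$ such that $t_D=\frac23$, which gives $a_D^+=5a_D^-$. For large $D$, all $\rho_j$ lie in $[\frac12,\frac23]$. Then $P\ge\frac29\one\mu$ and $P^3\ge(1-(\frac79)^3)\one\mu$, so both channels lie in $\cH$. Take $\cM=\cM^-$. Then $\eps=4a_D^-=e^{-\Theta(D)}$, and $\cM^+$ has risk above $\eps$.

As $A_1$ has rank one, the loss probability given the past of the trace is $y_{k+1}/y_k\in[\frac12,\frac23]$, where $k$ is the length of the current loss run. Here $y_k=a_k$ before the first success, and $y_k=a_k-a_{k+1}$ afterwards. In both cases, $y_k^+\ge a_k^+/3$ and $|y_j^+-y_j^-|\le4t_{k+2}a_k^+$ for $j=k,k+1$. The conditional loss probabilities of the two channels thus differ by at most $24t_{k+2}\le24((k+2)h)^{2s-1}$. The run length is at least $k$ with probability at most $(\frac23)^k$, so the chain rule bounds the Kullback--Leibler divergence between the traces by $CNh^{4s-2}$. Certification needs total variation at least $0.8$, and Pinsker's inequality gives $N^*\ge cD^{4s-2}$.

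Finally, $\eta\rho^j\le a_j^-\le\rho^j$ with $\rho=\rho_{2s-2}$. Hence $U(\xi)-R\le((1+\xi)^D-1)R/\eta\le2R$ at $\xi=\eta/D$.
\end{IEEEproof}

The construction in (ii) adapts moment matching for finite mixtures, where the exponent $4s-2$ is known~\cite{hk,wy}. It shows that the upper exponent in \eqref{eq:main} cannot be lowered. The spacing can also be changed at polynomial cost, provided the transmitter pauses first.

\begin{proposition}[Pauses]\label{prop:pause}
Let $\cS$ consist of successive arithmetic progressions separated by at least $m$ idle slots. Then $\chi_\cM(\cS)\le CD^{4s-2}$ for every $\cM\in\cH$.
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:rec} and \eqref{eq:runs}, $j$ successive terms of a progression satisfy $\eta\sigma^j\le F\le K\sigma^j$, where $K=2(2D/\eta)^{2s-1}$ and $\sigma$ depends on the spacing. Consider a split with $k$ cuts. First add cuts at both ends of each progression that is cut internally. By \eqref{eq:sub}, this costs a factor of at most $\eta^{-2k}$. Next reassemble these progressions from their at most $2k$ pieces, at a cost of at most $K^{2k}\eta^{-k}$. At most $2k$ cuts remain, all in pauses, and removing each costs a factor of $2$ by \eqref{eq:super}. Hence $\chi\le4K^2/\eta^3$.
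\end{IEEEproof}

\subsection{One Change of Spacing}

The optimized retry pattern reported in~\cite{zheng}, $\{5,7,9,10,11,12\}$, attempts every second slot and then becomes dense without a pause. Long patterns of this shape can make a finite-state model almost useless for certification. For an integer $r\ge13$ and $\omega=2^{-r}$, let $\cM_r$ be the channel
\[
A_0=\begin{pmatrix}0&1-\omega&0\\ \omega&0&0\\0&0&\frac12\end{pmatrix},\quad
A_1=\begin{pmatrix}0&0&\omega\\1-\omega&0&0\\ \frac12&0&0\end{pmatrix}.
\]
It is irreducible and aperiodic, with $\mu\propto(1,1-\omega,2\omega)$. It therefore lies in $\cH(3,\omega/2,m)$ for some $m$ that depends only on $r$.

\begin{theorem}[Two retry rates]\label{thm:two}
Let $\cH$ contain $\cM_r$. Put $D=2(r+1)n$, $\eps=2^{-rn/2}$, and $\cS=\cS'\cup\cS''$, where
\[
\cS'=\{2,4,\dots,2rn\},\qquad\cS''=\{2rn+1,\dots,D\}.
\]
For all large $n$ and $D\le T\le\eps^{-1/2}$, the policy $\pi_\cS$ has risk at most $2T\eps^2\le\eps/4$ on $\cM_r$, yet
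\begin{equation}
N^*\ge\tfrac1{16}\eta^2\,\eps^{-1+6/r}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose that all slots in $\cS$ are lost. A loss in state $1$ leads to state $2$, and state $2$ always leads to state $1$. If the state is $1$ in some slot of $\cS'$, it therefore alternates between $1$ and $2$ up to slot $D$. Then $n$ attempts of $\cS''$ are lost in state $2$, which has probability at most $\omega^n=2^{-rn}$. Otherwise, all $rn$ attempts of $\cS'$ are lost in states $2$ or $3$, which also has probability at most $2^{-rn}$. So $F(\cS)\le2\eps^2$, and Proposition~\ref{prop:chi} bounds the risk.

Each part alone is much more likely to be lost. Starting from state $1$ gives $F(\cS')\ge\eta(1-\omega)^{rn}\ge\eta2^{-n}$, and staying in state $3$ gives $F(\cS'')\ge\eta4^{-n}$. One reset after slot $2rn$ thus yields
\[
U(\xi)\ge\xi\eta^28^{-n}=\xi\eta^2\eps^{6/r}.
\]
Hence $\Xi\ge\eta^2\eps^{-1+6/r}$. As $6/r<\frac12$, this exceeds $16T$ for large $n$, and Theorem~\ref{thm:main} applies.
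\end{IEEEproof}

The channel stays fixed as $\eps\to0$, and for $T=D$ its true risk is nearly the square of the target. Still, for large $r$, no test does much better than counting failures. The policy is safe only because a transition from state $2$ to state $3$ is absent, and a short trace cannot establish its absence. Together with \eqref{eq:count} at $T=D$, the proof also shows that the lower bound in \eqref{eq:main} cannot be raised to a power $\Xi^{1+\kappa}$, $\kappa>0$, valid for all classes.

\subsection{Even Spacing at an Irrational Rate}

One might expect that spreading the attempts evenly avoids this effect. The next example shows that it need not.

\begin{proposition}[Even but aperiodic attempts]\label{prop:even}
Let $\lambda=3-1/\sqrt2$ and $\cS=\{\lfloor i\lambda\rfloor:i\ge1\}\cap[1,D]$. Put $\varphi=(1+\sqrt5)/2$ and $\theta=\log\varphi/\log(1+\sqrt2)>0.54$. There is a channel with $12$ states, in a suitable class $\cH$, such that $N^*\ge\exp(cD^\theta)$ for $T=D$, $\eps=4R_\cM(\pi_\cS)$, and all large $D$.
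\end{proposition}

\begin{IEEEproof}
\emph{Channel.} The states are pairs $(x,l)$, with a track $x\in\{0,1,2,3\}$ and $l\in\{0,1,2\}$. A success moves $(x,l)$ to $(x,l+1)$ if $l<2$, and to a uniformly random state if $l=2$. If $x,l\ge1$, a loss leads to $(\tau_{l+1}x,0)$, where $\tau_2=(1\,2)$ and $\tau_3=(1\,3)$ are transpositions. In every other state, a loss has probability $\frac1{10}$ and leads to $(0,0)$. Choose the remaining loss probabilities so that, from $(x,0)$ with $x\ge1$, the word $1^{g-1}0$ has probability $\frac14e^{f_g(x)}\in[0.2,0.3]$ for $g=2,3$, where
\[
f_2=\tfrac1{20}(1,1,-2),\qquad f_3=\tfrac1{20}(-1,2,-1).
\]
The chain is irreducible and aperiodic, and both outcomes are possible in every state.

\emph{Loss probabilities.} For words over the gap alphabet $\{2,3\}$, define $\tau_{vv'}=\tau_{v'}\circ\tau_v$ and $f_{vv'}=f_v+f_{v'}\circ\tau_v$. The entries of each $f_v$ sum to zero. Let $\cS'$ be a set of attempts with gap word $v$, and suppose that they all fail. The first leaves the channel in a state $(x,0)$, and each $x$ has probability at least $c$. After it, three successes in a row cannot occur, so track $0$ is never left. From $x\ge1$, the channel avoids track $0$ exactly when all idle slots are successes. This path has probability $4^{-|v|}e^{f_v(x)}$. Each of its gaps contributes a factor of at least $\frac15$, whereas an attempt on track $0$ fails with probability $\frac1{10}$. Summing a geometric series over the gap in which track $0$ is entered, we get
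\begin{equation}
\log F(\cS')=-|\cS'|\log4+\max_xf_v(x)+O(1).
\label{eq:track}
\end{equation}

\emph{Growth of $f_v$.} Let $v_{-1}=3$, $v_0=2$, and $v_{j+1}=v_jv_jv_{j-1}$. Since $\lambda-2=[0;3,2,2,\dots]$, the words $v_j$, $j\ge0$, are prefixes of the gap sequence $\lfloor(i+1)\lambda\rfloor-\lfloor i\lambda\rfloor$, $i\ge1$, by the standard description of characteristic Sturmian words~\cite[Ch.~2]{lothaire}. Their lengths are $\Theta((1+\sqrt2)^j)$. Let $e_j$ be the unit vector along $f_2$ for even $j$ and along $f_3$ for odd $j$, so that $\langle e_j,e_{j+1}\rangle=\frac12$. By induction, $\tau_{v_j}$ is $\tau_2$ for even $j$ and $\tau_3$ for odd $j$. It acts on the zero-sum plane as the reflection that fixes $e_j$. With $y_j=\langle f_{v_j},e_j\rangle$, it follows that
\[
f_{v_{j+1}}=2y_je_j+f_{v_{j-1}},\qquad y_{j+1}=y_j+y_{j-1}.
\]
As $y_{-1}=y_0>0$, both $\|f_{v_j}\|$ and $\max_xf_{v_j}(x)$ are $\Theta(\varphi^j)$.

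\emph{Splitting.} Let $v$ be the gap word of $\cS$ and let $v_j$ be its longest prefix of the above form. Then $v$ is a concatenation of at most two copies of each $v_i$, $i\le j$, so $\max_xf_v(x)\le C\varphi^j$. For fixed $r$, the word $v_j$ is a concatenation of at most $3^r$ words, at least $2^r$ of which equal $v_{j-r}$. Split $\cS$ after each of them. Each cut omits one gap, which changes a maximum in \eqref{eq:track} by $O(1)$, and all these maxima are nonnegative. Hence
\[
\log\frac{\prod_iF(\cS_i)}{F(\cS)}\ge c\,2^r\varphi^{j-r}-C\varphi^j-C3^r.
\]
Since $\varphi<2$, a large fixed $r$ makes this at least $\varphi^j$ for all large $j$. Thus $\log\chi\ge3^{-r}\varphi^j\ge cD^\theta$, and Proposition~\ref{prop:chi} applies.
\end{IEEEproof}

The power-law growth of $f_v$ is an elementary instance of the deviation of ergodic sums that Zorich found for interval exchanges~\cite{zorich}.

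\section{Schedule Design: A Constant Trace Suffices}

The lower bounds above concern a prescribed pattern. A designer who may choose the pattern can avoid them at an arbitrarily small loss in the risk exponent. We consider a \emph{per-update budget} of at most $B\le D$ attempts from the mission start, or from one success, up to the next success. This differs from the per-mission budget of~\cite{zheng}. Let
\[
F^*_\cM(D,B)=\min\{F(\cS):\cS\subseteq\{1,\dots,D\},\ |\cS|\le B\}.
\]
Every policy with this budget has risk at least $F^*_\cM(D,B)$, even if it knows the channel. Indeed, given its internal randomness, the attempts that it makes in the first $D$ slots while all of them fail form such a set.

Let $F^\xi_\cM(\cS)$ and $\hat F(\cS)$ denote $U_\cM(\pi_\cS,\xi)$ and $\hat U(\pi_\cS)$ for a mission of $D$ slots. Let $\hat\cS$ minimize $\hat F(\cS)$ subject to $|\cS|\le B$.

\begin{theorem}[Certified design]\label{thm:design}
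For every $\kappa>0$, there is $N_0=N_0(\kappa,s,\eta,m)$ with the following property. For $\cM\in\cH$ and $N\ge N_0$, with probability at least $0.9$, simultaneously for all $B\le D\le T$,
\begin{equation}
R_\cM(\pi_{\hat\cS})\le T\hat F(\hat\cS)\le2Te^{\kappa D}F^*_\cM(D,B).
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:chi}, it suffices to find $\xi>0$ such that
\begin{equation}
\min_{|\cS|\le B}F^\xi_\cM(\cS)\le e^{\kappa D}F^*_\cM(D,B)
\label{eq:claim}
\end{equation}
for all $\cM\in\cH$ and $B\le D$. Suppose instead that \eqref{eq:claim} fails for $(\cM_j,D_j,B_j,\xi_j)$ with $\xi_j\to0$. Since $F^\xi-F\le(1+\xi)^D-1$ and $F\ge\eta^D$, we have $D_j\to\infty$. Pass to a subsequence along which the number of states is constant, $\cM_j\to\cM\in\cH$, $B_j/D_j\to b$, and
\[
E_j:=-D_j^{-1}\log F^*_\cM(D_j,B_j)\to E.
\]
Here $0\le E\le b\log(1/\eta)$, because $F(\cS)\ge\eta^{|\cS|}$. Let $L_j$ be $1/D_j$ times the logarithm of the left side of \eqref{eq:claim} for the $j$th instance.

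Every entry of the matrices and of the stationary law of $\cM_j$ is at least $1-o(1)$ times its limit. Hence $F^*_{\cM_j}(D_j,B_j)\ge e^{-(E+o(1))D_j}$, and the failure of \eqref{eq:claim} gives $\liminf L_j\ge\kappa-E$.

We obtain a contradiction by showing $\limsup L_j\le-E$. If $E=0$, this follows from $F^\xi\le(1+\xi)^D$. Otherwise $b>0$. Fix a large $i$ and a pattern $\cS_i$ that attains $F^*_\cM(D_i,B_i)$. Repeating it in $n_j=\lfloor\min\{D_j/D_i,B_j/B_i\}\rfloor$ consecutive windows gives a feasible pattern for $(D_j,B_j)$. By \eqref{eq:sub} for the reset channel, its reset risk is at most
\[
(1+\xi_j)^{D_j}\bigl(F_{\cM_j^{\xi_j}}(\cS_i)/\eta\bigr)^{n_j}.
\]
Since $\cM_j^{\xi_j}\to\cM$ and $\cS_i$ is fixed,
\[
\limsup_jL_j\le\min\Bigl\{1,\frac{bD_i}{B_i}\Bigr\}\Bigl(-E_i+\frac{\log(1/\eta)}{D_i}\Bigr).
\]
The right side tends to $-E$ as $i\to\infty$.
\end{IEEEproof}

If $\log T=o(D)$, the certified risk $T\hat F(\hat\cS)$ thus has an exponent within $\kappa+o(1)$ of the best one achievable with full knowledge of the channel. The proof uses compactness and gives no explicit value of $N_0$.

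\section{Conclusion}

For mixing finite-state channels without rare states or rare outcomes, we related the trace length needed to certify survival-time risk to the reset rate that a policy tolerates. Blocks of $2s-1$ slots are sufficient statistics for this purpose up to a polynomial loss, whatever the schedule, provided that the fitted model is evaluated with resets. The schedule determines how accurately they must be measured. Periodic retries need polynomially many slots, whereas a pattern whose reliability rests on anticorrelation between its parts can need almost as many as counting failures. The results give orders of growth: the constants grow exponentially with $s$, the hard channels are constructed examples, and we make no claim about the cost of computing the fit or the best pattern. Practical constants, and channels that are only approximately finite-state, remain open.

\begin{thebibliography}{99}
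\bibitem{3gpp} 3GPP, ``Service requirements for cyber-physical control applications in vertical domains,'' TS 22.104.
\bibitem{gilbert} E.~N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol.~39, 1960.
\bibitem{elliott} E.~O. Elliott, ``Estimates of error rates for codes on burst-noise channels,'' \emph{Bell Syst. Tech. J.}, vol.~42, 1963.
\bibitem{zheng} R.~Zheng, Z.~Xu, P.~Hofmann, and F.~H.~P. Fitzek, ``Survival-time risk beyond low-order channel models: Identifiability and scheduling,'' arXiv:2611.03871, 2026.
\bibitem{urllc} M.~Angjelichinoski, K.~F. Trillingsgaard, and P.~Popovski, ``A statistical learning approach to ultra-reliable low latency communication,'' \emph{IEEE Trans. Commun.}, vol.~67, 2019.
\bibitem{skorski} M.~Sk\'orski, ``Learning finite-memory binary sources,'' arXiv:2610.40845, 2026.
\bibitem{paz} A.~Paz, \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.
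\bibitem{hkz} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``A spectral algorithm for learning hidden Markov models,'' \emph{J. Comput. Syst. Sci.}, vol.~78, 2012.
\bibitem{agn} K.~Abraham, E.~Gassiat, and Z.~Naulet, ``Fundamental limits for learning hidden Markov model parameters,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{wiec} P.~Wieczy\'nski, ``Stable reconstruction of finite-state $\epsilon$-machines from block distributions,'' arXiv:2612.33578, 2026.
\bibitem{kw} S.~Kiefer and B.~Wachter, ``Stability and complexity of minimising probabilistic automata,'' in \emph{Proc. ICALP}, 2014.
\bibitem{harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
\bibitem{hk} P.~Heinrich and J.~Kahn, ``Strong identifiability and optimal minimax rates for finite mixture estimation,'' \emph{Ann. Statist.}, vol.~46, 2018.
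\bibitem{wy} Y.~Wu and P.~Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{lothaire} M.~Lothaire, \emph{Algebraic Combinatorics on Words}. Cambridge Univ. Press, 2002.
\bibitem{zorich} A.~Zorich, ``Deviation for interval exchange transformations,'' \emph{Ergodic Theory Dynam. Systems}, vol.~17, 1997.
\end{thebibliography}

\end{document}
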